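\documentclass[10pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\intercal}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}

\title[Early stopping and multiplicative noise]{Optimal Controllers for Unmodeled Multiplicative Noise\\ via Early Stopping of Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

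\begin{abstract}
A linear quadratic regulator (LQR) trained by policy gradient on a noise-free model can lose mean-square stability under multiplicative noise if training runs too long. We ask whether stopping early can replace training with the noise. For the natural gradient flow over Gaussian policies, started at the most robust gain, it can do so exactly. The flow passes in order through the minimax-optimal controllers for every level of unstructured multiplicative noise, from the uncertainty threshold down to zero, and the stopping time is determined by the area under the training curve. For a known noise distribution, we show that the flow meets the optimal gains for all quadratic costs if and only if the noise covariance is a Kronecker product, up to telescoping terms. With any constant step size, stopping after $s$ steps loses a factor of at most $1+(\kappa+1)/s$, where $\kappa$ depends only on the training problem. For one input these results cover the usual natural policy gradient, which has a fixed exploration covariance. With two inputs, that method and the Gauss-Newton method can be arbitrarily far from optimal at every stopping time. The plain gradient method can be so with one input.
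\end{abstract}

\maketitle

\section{Introduction}

Controllers are often learned on a model that omits some of the randomness of the real system. The linear quadratic regulator with multiplicative noise (LQRm) is a setting in which the effect of this omission can be computed. Gravell, Mohajerin Esfahani and Summers \cite{GES} proved that policy gradient methods converge globally on the LQRm cost. In one experiment \cite[\S6.1]{GES} they also trained a gain on a noise-free suspension model and tested every iterate on the noisy model. After about ten iterations the test cost became infinite, which they took as evidence that the noise belongs in the training problem.

In statistics this behavior is called overfitting, and it has two familiar remedies: add noise during training, or stop early. The first is the approach of \cite{GES}. Here we ask about the second.
\begin{quote}
\emph{Can a noise-ignorant policy gradient method, stopped at the right time, match the controller that is optimal for the noisy system?}
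\end{quote}
There are three reasons to want this. First, the noise level is seldom known, and one run would supply a controller for every level. Second, noisy rollouts are expensive: in \cite[\S6.3]{GES} the noise raised the number of rollouts per gradient estimate by a factor of 200. Third, the guarantees for noise-aware training degrade near the uncertainty threshold, the noise level beyond which no controller is stabilizing.

The answer is easiest to state for a stable plant $x_{t+1}=Ax_t+(B+\bar B_t)u_t$. Suppose the columns of $\bar B_t$ are independent with mean zero and covariance $\beta\Sigma_0$, where $\Sigma_0$ is the initial state covariance. Run the natural gradient flow on the noise-free cost $C$, starting from zero gain and unit exploration covariance, and stop at the time $\tau$ for which
\begin{equation}\label{eq:intro}
\int_0^\tau C(K(\sigma))\,d\sigma=\frac1\beta .
\end{equation}
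Then $K(\tau)$ is exactly the optimal LQRm gain, and the optimal LQRm cost is $1/(\beta\tau)$.

\subsection{Related literature}
The LQRm problem goes back to Wonham \cite{Wonham} and Kleinman \cite{Kleinman}, and the uncertainty threshold to Athans, Ku and Gershwin \cite{AKG}. It is classical that the optimal gain is an LQR gain for enlarged weights, and that mean-square margins are reciprocals of squared $\mathcal H_2$ norms; see for instance \cite{Elia}. Lemma~\ref{lem:worst} is a version of these facts. Multiplicative noise is used for robust design in \cite{GES2}, and uncertainty in its covariance is treated in \cite{CP}. In all of these works the noise enters the design problem.

Global convergence of policy gradient for LQR is due to Fazel et al.\ \cite{Fazel}. Zhang, Hu and Ba\c{s}ar \cite{ZHB} showed that natural gradient and Gauss-Newton iterates preserve an $\mathcal H_\infty$ constraint. Their objective contains the robustness level, whereas ours does not. Razin et al.\ \cite{Razin} studied a different implicit bias, namely extrapolation to unseen initial states.

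In regression, both noise injection \cite{Bishop} and early stopping \cite{SL,AKT} are related to ridge penalties, the latter approximately. The closest result to ours is due to M\"uller and Cayci \cite[Theorem~3.9]{MC}. They show that in a finite discounted Markov decision process, the gradient flow for Kakade's metric \cite{Kakade} coincides with the entropy regularization path. Lemma~\ref{lem:flow} is the linear quadratic counterpart of their theorem. The discrete update in \S\ref{sec:steps} is also of a known type \cite{ALS,Pajarinen}, and the telescoping step in its analysis adapts an idea of Agarwal et al.\ \cite{AKLM}. We are not aware of earlier work comparing the iterates of noise-ignorant training with the LQRm optimum.

\subsection{Contributions}
The problem is set up in \S\ref{sec:model}, and \S\ref{sec:props} contains two preparatory lemmas. The results are as follows.
\begin{itemize}
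\item In \S\ref{sec:flow} we show that the natural gradient flow consists exactly of the minimax-optimal gains for all feasible noise levels, and that the test cost is unimodal along it (Theorem~\ref{thm:flow}). Noise levels and noise margins can be read from the training curve (Corollary~\ref{cor:area}).
\item We determine all noise distributions for which the flow meets the ordinary LQRm optimum for every quadratic cost (Theorem~\ref{thm:rigid}).
\item In \S\ref{sec:steps} we prove an approximation guarantee for arbitrary step sizes. The number of steps it requires does not depend on the noise level (Theorem~\ref{thm:steps}).
\item In \S\ref{sec:fail} we complete the picture for the three methods of \cite{GES}. The natural gradient and Gauss-Newton flows are exact for one input (Corollary~\ref{cor:single}). With two inputs they admit no constant-factor guarantee, and the plain gradient admits none even with one (Theorem~\ref{thm:fail}).
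\end{itemize}
The positive results require an initial policy matched to the shape of the noise, as defined in \S\ref{sec:npg}. This policy depends neither on the noise level nor on the cost.

\section{Linear Quadratic Systems with Unmodeled Multiplicative Noise}\label{sec:model}

\subsection{The Training Problem}
Write $z_t=(x_t,u_t)\in\mathbb R^{n+m}$. The training problem is
\begin{equation}\label{eq:train}
\text{minimize}\quad \E\sum_{t=0}^\infty z_t^\tp Lz_t
\qquad\text{subject to}\quad x_{t+1}=G_tz_t ,
\end{equation}
where $L\succ0$ and $\E x_0x_0^\tp=\Sigma_0\succ0$. The main case is noise-free LQR, with $G_t=[A\ \ B]$ and $L=\diag(Q,R)$. More generally, the $G_t$ may be i.i.d.\ matrices with finite second moments, independent of $x_0$, so that part of the noise is modeled. Let $\cK$ be the open set of mean-square stabilizing gains, assumed nonempty. Let $C(K)$ be the cost of $u_t=Kx_t$.

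For symmetric matrices $M$, $P$, $\Lambda$ of sizes $n+m$, $n$, $m$, define
\[
[M]_K=\begin{bmatrix}I\\K\end{bmatrix}^\tp M\begin{bmatrix}I\\K\end{bmatrix},\qquad
\cD(P)=\E\,G_t^\tp PG_t-\diag(P,0),\qquad
\cS(K,\Lambda)=\begin{bmatrix}-K&I\end{bmatrix}^\tp\Lambda\begin{bmatrix}-K&I\end{bmatrix}.
\]
Thus $z^\tp\cD(P)z$ is the expected one-step increment of $x^\tp Px$, and $z^\tp\cS(K,\Lambda)z=\|u-Kx\|_\Lambda^2$, where $\|v\|_\Lambda^2=v^\tp\Lambda v$. We write $M_{uu}$ for the lower right $m\times m$ block of $M$.

For $K\in\cK$, let $\cT_K$ be the linear map taking the initial covariance to $\sum_t\E x_tx_t^\tp$, and put $\Sigma_K=\cT_K(\Sigma_0)$. Its adjoint $\cT_K^*$ is the inverse of $P\mapsto-[\cD(P)]_K$. It preserves the semidefinite order, and $\cT_K^*(Z)\succeq Z$ for $Z\succeq0$. We also use the Lyapunov criterion
\begin{equation}\label{eq:lyap}
P\succeq0\ \text{ and }\ [L+\cD(P)]_K\preceq0\quad\Longrightarrow\quad K\in\cK .
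\end{equation}

The value matrix of $K$ for a weight $M$ is $P_K^M=\cT_K^*([M]_K)$. For every symmetric $Y$,
\begin{equation}\label{eq:tele}
\cT_K^*\big([M+\cD(Y)]_K\big)=P_K^M-Y .
\end{equation}
The quadratic form $M+\cD(P_K^M)$ vanishes when $u=Kx$. So there are unique matrices $E_K^M$ and $R_K^M=(R_K^M)^\tp$ with
\begin{equation}\label{eq:adv}
z^\tp\big(M+\cD(P_K^M)\big)z=2(u-Kx)^\tp E_K^Mx+\|u-Kx\|_{R_K^M}^2 .
\end{equation}
All three matrices are linear in $M$ and smooth in $K$. We omit the superscript when $M=L$. Then $P_K$, $E_K$, $R_K$ are the matrices of \cite{GES}, the form \eqref{eq:adv} is the advantage function, and $C(K)=\Tr(P_K\Sigma_0)$. The next lemma restates standard facts, cf.\ \cite[Lemmas~3.1 and~3.2]{GES}, for general weights.

\begin{Lem}[Basic properties]\label{lem:basic}
Let $K,K'\in\cK$ and $\Delta=K'-K$.
\begin{enumerate}[label=(\roman*)]
\item $P_{K'}^M-P_K^M=\cT_{K'}^*\big(\Delta^\tp E_K^M+(E_K^M)^\tp\Delta+\Delta^\tp R_K^M\Delta\big)$. In particular, $\nabla_K\Tr(P_K^M\Sigma)=2E_K^M\cT_K(\Sigma)$ for symmetric $\Sigma$.
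\item If $M\succeq0$, $M_{uu}\succ0$ and $E_K^M=0$, then $P_{K'}^M\succeq P_K^M$, with equality only for $K'=K$. Hence at most one gain has $E_K^M=0$.
\item The sublevel sets of $C$ are compact, and $C$ is unbounded on $\cK$. It has a unique minimizer $K^\circ$, and $E_{K^\circ}=0$.
\end{enumerate}
\end{Lem}

\begin{proof}
For (i), set $u=K'x$ in \eqref{eq:adv} and apply \eqref{eq:tele} at $K'$. Part (ii) follows because $R_K^M\succeq M_{uu}\succ0$. On a sublevel set, $P_K$ is bounded, and so is $K$ because $P_K\succeq[L]_K$. A limit of pairs $(K,P_K)$ satisfies the hypothesis of \eqref{eq:lyap}, so the set is closed. Since the nonempty open set $\cK$ is not compact, $C$ is unbounded. A minimizer exists, has $E_K=0$ by (i), and is unique by (ii).
\end{proof}

\subsection{The Test Problem}
The controller is tested on
\begin{equation}\label{eq:test}
x_{t+1}=(G_t+N_t)z_t ,
\end{equation}
where the matrices $N_t=[\bar A_t\ \ \bar B_t]$ are i.i.d.\ with mean zero and finite second moments, independent of $x_0$ and $\{G_t\}$. Put $\Phi_N(P)=\E\,N_t^\tp PN_t$. Let $C_N(\pi)$ be the cost of a causal policy $\pi$, not necessarily linear, on \eqref{eq:test}.

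Partial knowledge of the noise is described by two objects. A matrix $S\succeq0$ with $S_{uu}\succ0$ specifies which signals excite the noise. A nonempty compact set $\cW\ne\{0\}$ of positive semidefinite $n\times n$ matrices specifies where the noise may enter. Put $f(P)=\max_{W\in\cW}\Tr(WP)$. The noise class of level $\beta>0$ and the worst-case cost are
\[
\cN_\beta=\{N:\ \Phi_N(P)\preceq\beta f(P)S\ \text{ for all }P\succeq0\},\qquad
C_\beta(\pi)=\sup_{N\in\cN_\beta}C_N(\pi).
\]
Let $C_\beta^*=\inf_\pi C_\beta(\pi)$. The function $f$ is continuous, positively homogeneous and monotone, and $f(P)<f(P')$ whenever $0\preceq P\prec P'$.

Call $N\in\cN_\beta$ \emph{extremal for} $P\succeq0$ if $\Phi_N(P)=\beta f(P)S$. Such a noise always exists. Take $N_t=\sqrt\beta\,W^{1/2}\Xi_tS^{1/2}$, where $W$ attains $f(P)$ and $\Xi_t$ has independent random signs as entries.

\begin{Ex}[Unstructured noise]
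Let $S=I$ and $\cW=\{I\}$. Then $\cN_\beta$ contains all independent pairs $\bar A,\bar B$ whose vectorizations have covariance at most $\beta I$. If instead $\cW=\{W\succeq0:\Tr W=1\}$, then $\cN_\beta$ is the set of all noises with $\E\,N_t^\tp N_t\preceq\beta S$.
\end{Ex}

\begin{Ex}[Separable noise]\label{ex:sep}
A noise is \emph{separable} if $\Phi_N(P)=\beta\Tr(WP)S$, as happens when its covariance is the Kronecker product $\beta S\otimes W$. With $\cW=\{W\}$ it is extremal for every $P$. The proofs below then show that $C_\beta(K)$ and $C_\beta^*$ are the ordinary LQRm cost and optimal value for this noise.

With one input, every input noise $\sum_j\gamma_{tj}B_j$ with variances $\beta_j$ is separable: take $S=\diag(0,1)$ and $\beta W=\sum_j\beta_jB_jB_j^\tp$. The state and input noise of the suspension in \cite[\S6.1]{GES} is also separable, with $\beta=1$, $W=\mathbf1\mathbf1^\tp$ and $S=\diag(0.017I_4,0.035)$.
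\end{Ex}

\subsection{Natural Policy Gradient with Learned Exploration}\label{sec:npg}
We study the flow
\begin{equation}\label{eq:flow}
\dot K=-\Lambda^{-1}E_K,\qquad \dot\Lambda=R_K,\qquad K(0)=K_0,\quad\Lambda(0)=\Lambda_0 ,
\end{equation}
whose right-hand side involves only the training problem.

This is the natural gradient flow over Gaussian policies with mean $Kx$ and covariance $\Gamma=\Lambda^{-1}$. Under additive noise of covariance $\Sigma_0$, such a policy has average cost $C(K)+\Tr(R_K\Gamma)$. If $\Sigma$ is the stationary state covariance, the gradient in $(K,\Gamma)$ is $(2E_K\Sigma,R_K)$. The Fisher metric is $\Tr(\Lambda\,dK\,\Sigma\,dK^\tp)+\frac12\Tr\big((\Lambda\,d\Gamma)^2\big)$. So the natural gradient is $(2\Gamma E_K,2\Gamma R_K\Gamma)$, which gives \eqref{eq:flow} after rescaling time by two. The natural gradient method of \cite{Fazel,GES} is obtained by freezing $\Lambda=I$. In either case the controller that is tested is $u=Kx$.

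Write $U_K=P_K^S$. This matrix measures how strongly the closed loop excites the noise. Throughout, we assume that $K_0\in\cK$ and $\Lambda_0\succ0$ are \emph{matched} to $S$, meaning that
\begin{equation}\label{eq:match}
S+\cD(U_0)=\cS(K_0,\Lambda_0),\qquad U_0:=U_{K_0}.
\end{equation}
Equivalently, $E_{K_0}^S=0$ and $\Lambda_0=R_{K_0}^S$, so $K_0$ minimizes $U_K$. There are three basic cases.
\begin{itemize}
\item If $0\in\cK$ and the noise is on the input only, $S=\diag(0,S_{uu})$, then $K_0=0$, $\Lambda_0=S_{uu}$ and $U_0=0$.
\item If $S\succ0$, then $K_0$ solves the training problem with weight $S$.
\item Any pair $(K_0,\Lambda_0)$ is matched to $S=\cS(K_0,\Lambda_0)$. This describes noise that scales with the departure from the initial controller.
\end{itemize}
Finally, put $\beta^*=1/f(U_0)\in(0,\infty]$.

\section{Properties of the Worst-Case Cost and of the Flow}\label{sec:props}

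For any symmetric $P$ and any trajectory of \eqref{eq:test} with finite second moments, telescoping gives
\begin{equation}\label{eq:verify}
\sum_{t<T}\E\,z_t^\tp Lz_t+\E\,x_T^\tp Px_T
=\Tr(P\Sigma_0)+\sum_{t<T}\E\,z_t^\tp\big(L+\cD(P)+\Phi_N(P)\big)z_t .
\end{equation}
If the cost is finite, then $\E\|x_T\|^2\to0$, since $L\succ0$.

\begin{Lem}[Worst-case cost]\label{lem:worst}
Let $K\in\cK$. If $\beta f(U_K)\ge1$, then $C_\beta(K)=\infty$. Otherwise there is a unique $\mu>0$ with $\beta f(U_K+\mu P_K)=1$, and
\[
C_\beta(K)=\Tr\big((P_K+\mu^{-1}U_K)\Sigma_0\big).
\]
\end{Lem}

\begin{proof}
Suppose $\beta f(U_K)\ge1$, so that $U_K\neq0$, and let $N$ be extremal for $U_K$. Then
\[
[\cD(U_K)+\Phi_N(U_K)]_K\succeq[\cD(U_K)+S]_K=0 .
\]
Hence $\E\,x_t^\tp U_Kx_t\ge\Tr(U_K\Sigma_0)>0$ for all $t$, and the cost is infinite.

Otherwise $\mu$ exists and is unique because $P_K\succ0$. The matrix $P=P_K+\mu^{-1}U_K$ has $\beta f(P)=\mu^{-1}$, so $[L+\cD(P)+\beta f(P)S]_K=0$. By \eqref{eq:verify}, $C_N(K)\le\Tr(P\Sigma_0)$ for all $N\in\cN_\beta$, with equality if $N$ is extremal for $P$.
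\end{proof}

Accordingly, we call $\beta_{\max}(K)=1/f(U_K)$ the \emph{noise margin} of $K$. The gain $K_0$ has the largest margin, namely $\beta^*$.

Along the flow \eqref{eq:flow}, write $P(\tau)=P_{K(\tau)}$, $U(\tau)=U_{K(\tau)}$ and
\[
Y(\tau)=U_0+\int_0^\tau P(\sigma)\,d\sigma .
\]

\begin{Lem}[Flow invariant]\label{lem:flow}
The flow exists and remains in $\cK$ for all $\tau\ge0$, and
\begin{equation}\label{eq:inv}
S+\tau L+\cD(Y(\tau))=\cS(K(\tau),\Lambda(\tau)).
\end{equation}
Consequently $E_{K(\tau)}^{S+\tau L}=0$, and
\begin{equation}\label{eq:min}
Y(\tau)=U(\tau)+\tau P(\tau)\preceq U_K+\tau P_K\qquad\text{for all }K\in\cK .
\end{equation}
Moreover $\dot P\preceq0$, $\dot U=-\tau\dot P\succeq0$, and $K(\tau)\to K^\circ$ as $\tau\to\infty$.
\end{Lem}

\begin{proof}
Lemma~\ref{lem:basic}(i) gives $\dot P=-2\cT_K^*(E_K^\tp\Lambda^{-1}E_K)\preceq0$. Thus $K$ stays in a compact sublevel set, while $\Lambda\succeq\Lambda_0$ grows at most linearly. This proves global existence.

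At $\tau=0$, \eqref{eq:inv} is \eqref{eq:match}. The derivative of its left side is $L+\cD(P_K)$. The derivative of its right side, as a quadratic form, is
\[
-2(u-Kx)^\tp\Lambda\dot Kx+\|u-Kx\|_{\dot\Lambda}^2=2(u-Kx)^\tp E_Kx+\|u-Kx\|_{R_K}^2 .
\]
The two derivatives agree by \eqref{eq:adv}, which proves \eqref{eq:inv}.

The form $[\cS(K(\tau),\Lambda(\tau))]_K$ is positive semidefinite and vanishes at $K=K(\tau)$. So \eqref{eq:tele} gives \eqref{eq:min}. Comparing \eqref{eq:inv} with \eqref{eq:adv} then gives $E_{K(\tau)}^{S+\tau L}=0$. Differentiating $Y=U+\tau P$ gives $\dot U=-\tau\dot P$. Finally, \eqref{eq:min} implies $P(\tau)\preceq P_{K^\circ}+U_{K^\circ}/\tau$, so $K(\tau)\to K^\circ$ by Lemma~\ref{lem:basic}(iii).
\end{proof}

\section{Optimality of Early Stopping for the Natural Gradient Flow}\label{sec:flow}

\subsection{Optimality at Every Noise Level}
The function $f(Y(\tau))$ increases continuously and strictly from $1/\beta^*$ to $\infty$. Hence the equation
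\begin{equation}\label{eq:stop}
\beta f(Y(\tau_\beta))=1
\end{equation}
defines a decreasing bijection $\beta\mapsto\tau_\beta$ from $(0,\beta^*)$ onto $(0,\infty)$.

\begin{Thm}[Optimality of early stopping]\label{thm:flow}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\beta\ge\beta^*$, then $C_\beta^*=\infty$. Thus $\beta^*$ is the uncertainty threshold.
\item If $\beta<\beta^*$, then $K(\tau_\beta)$ minimizes $C_\beta$ among all causal policies. No other gain does, and
\[
C_\beta^*=\Tr\big(Y(\tau_\beta)\Sigma_0\big)/\tau_\beta .
\]
\item For $\beta<\beta^*$, the test cost $C_\beta(K(\tau))$ is nonincreasing on $[0,\tau_\beta]$ and nondecreasing on $[\tau_\beta,\infty)$, where it may become infinite. The margin $\beta_{\max}(K(\tau))$ is nonincreasing.
\end{enumerate}
\end{Thm}

\begin{proof}
(i) Let $N$ be extremal for $U_0$, which is nonzero here. By \eqref{eq:match},
\[
\cD(U_0)+\Phi_N(U_0)\succeq\cD(U_0)+S\succeq0 .
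\]
A policy of finite cost would therefore satisfy $\E\,x_t^\tp U_0x_t\ge\Tr(U_0\Sigma_0)>0$ for all $t$, which is impossible.

(ii) Put $\tau=\tau_\beta$ and $\widehat P=Y(\tau)/\tau$. Then $\beta f(\widehat P)=1/\tau$, and dividing \eqref{eq:inv} by $\tau$ gives
\[
L+\cD(\widehat P)+\beta f(\widehat P)S=\tau^{-1}\cS(K(\tau),\Lambda(\tau)).
\]
Let $N$ be extremal for $\widehat P$. By \eqref{eq:verify}, every policy with $C_N(\pi)<\infty$ satisfies
\[
C_N(\pi)=\Tr(\widehat P\Sigma_0)+\tau^{-1}\sum_{t=0}^\infty\E\,\|u_t-K(\tau)x_t\|_{\Lambda(\tau)}^2 .
\]
So $C_\beta(\pi)\ge\Tr(\widehat P\Sigma_0)$. The term $t=0$ makes this strict for gains other than $K(\tau)$. Lemma~\ref{lem:worst} applies to $K(\tau)$ with $\mu=\tau$, by \eqref{eq:min} and \eqref{eq:stop}, and shows that $K(\tau)$ attains the bound.

(iii) The margin is nonincreasing because $\dot U\succeq0$. Let $\tau'$ lie between $\tau$ and $\tau_\beta$, and suppose $C_\beta(K(\tau))<\infty$. We show that $C_\beta(K(\tau'))\le C_\beta(K(\tau))$.

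Since $U(\tau')\preceq U(\max\{\tau,\tau_\beta\})$, the cost at $\tau'$ is finite. Let $\mu$ and $\mu'$ be the numbers from Lemma~\ref{lem:worst} for $K(\tau)$ and $K(\tau')$. By \eqref{eq:min} and \eqref{eq:stop}, $\mu'\ge\tau'$ if $\tau'\le\tau_\beta$, and $\mu'\le\tau'$ if $\tau'\ge\tau_\beta$. Also
\[
\frac{d}{d\sigma}\big(U(\sigma)+\mu'P(\sigma)\big)=(\mu'-\sigma)\dot P(\sigma).
\]
In both cases, integrating between $\tau$ and $\tau'$ yields
\[
U(\tau)+\mu'P(\tau)\succeq U(\tau')+\mu'P(\tau').
\]
Applying $f$ shows that $\mu\le\mu'$. Therefore
\[
P(\tau)+U(\tau)/\mu\succeq P(\tau)+U(\tau)/\mu'\succeq P(\tau')+U(\tau')/\mu' ,
\]
and Lemma~\ref{lem:worst} gives the claim.
\end{proof}

The flow does not depend on $\cW$, $\beta$ or $\Sigma_0$, so one run serves all of them. By (iii), an unknown noise level can be handled by a one-dimensional search on the test cost.

\subsection{Reading Robustness from the Training Curve}

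\begin{Cor}[Area formulas]\label{cor:area}
Let $\cW=\{\Sigma_0\}$. For $\beta<\beta^*$ and $\tau\ge0$,
\begin{align*}
\frac1\beta&=\frac1{\beta^*}+\int_0^{\tau_\beta}C(K(\sigma))\,d\sigma,
\qquad\qquad C_\beta^*=\frac1{\beta\tau_\beta},\\
\frac1{\beta_{\max}(K(\tau))}&=\frac1{\beta^*}+\int_0^\tau\big(C(K(\sigma))-C(K(\tau))\big)\,d\sigma,\\
\frac1{\beta_{\max}(K^\circ)}&=\frac1{\beta^*}+\int_0^\infty\big(C(K(\sigma))-C(K^\circ)\big)\,d\sigma .
\end{align*}
\end{Cor}

\begin{proof}
Here $f$ is linear and $f(P_K)=C(K)$. The first line restates \eqref{eq:stop} and Theorem~\ref{thm:flow}(ii). The second is $U=Y-\tau P$. The third follows from the second by monotone convergence.
\end{proof}

For a stable plant with input noise we have $1/\beta^*=0$, which gives \eqref{eq:intro}. In that case the noise margin of the LQR controller is the reciprocal of the total regret of training.

\begin{Cor}[One input]\label{cor:single}
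Let $m=1$. Started at $K_0$, the natural gradient flow $\dot K=-\nabla C(K)\Sigma_K^{-1}$ and the Gauss-Newton flow $\dot K=-R_K^{-1}\nabla C(K)\Sigma_K^{-1}$ both pass through the minimizer of $C_\beta$ for every $\beta<\beta^*$.
\end{Cor}

\begin{proof}
The two vector fields are $-2E_K$ and $-2E_K/R_K$. Since $\Lambda$ is a scalar, they arise from \eqref{eq:flow} by the time changes $d\tau/dt=2\Lambda$ and $d\tau/dt=2\Lambda/R_K$. These rates are bounded below by a positive constant and grow at most linearly in $\tau$. So both time changes are bijections of $[0,\infty)$.
\end{proof}

By Example~\ref{ex:sep}, the corollary applies to the suspension of \cite[\S6.1]{GES}. Started at the LQR gain for the weight $S$, the noise-ignorant natural gradient flow passes exactly through its LQRm optimum. The experiment reported there used the plain gradient and another initial gain, so the corollary does not describe that particular run.

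\subsection{The Noise Distributions for Which Early Stopping Is Exact}
For noise that is not separable, Theorem~\ref{thm:flow} is a worst-case statement. One may ask whether the flow still meets the optimal gain for the actual distribution. Write $K(\infty)=K^\circ$.

\begin{Thm}[Separability is necessary]\label{thm:rigid}
Let $n\ge2$. Fix the training dynamics, a matched triple $(S,K_0,\Lambda_0)$ and a noise $N$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For every $L\succ0$, and every $\beta>0$ for which the system with noise $\sqrt\beta N$ is mean-square stabilizable, its optimal gain is $K(\tau)$ for some $\tau\in(0,\infty]$.
\item For every $L\succ0$, the same holds for all sufficiently small $\beta>0$.
\item There is $W\succeq0$ such that $\Phi_N(P)-\Tr(WP)S$ lies in the range of $\cD$ for every symmetric $P$.
\end{enumerate}
\end{Thm}

\begin{proof}
See Appendix~\ref{app:rigid}.
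\end{proof}

Every initial Gaussian policy with $K_0\in\cK$ is matched to some $S$, so the theorem covers all initializations that are chosen independently of the cost. The weight $L$ is allowed to have cross terms.

A weight in the range of $\cD$ telescopes along trajectories and adds the same amount to the cost of every stabilizing gain. For input noise with $K_0=0$ and $S=\diag(0,\Lambda_0)$, the telescoping term must vanish, because $[\cD(X)]_0=0$ forces $X=0$. Condition (c) is then plain separability. It fails, for instance, for independent gain noise on two actuators that act in different directions.

\section{Near-Optimality of Early Stopping with Finite Step Sizes}\label{sec:steps}

Let $h_s>0$ be step sizes with $\sum_sh_s=\infty$. The Euler step for \eqref{eq:flow} in the natural parameters $(\Lambda,\Lambda K)$ of the policy is
\begin{equation}\label{eq:step}
\Lambda_{s+1}=\Lambda_s+h_sR_{K_s},\qquad K_{s+1}=K_s-h_s\Lambda_{s+1}^{-1}E_{K_s}.
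\end{equation}
Put $\tau_s=\sum_{j<s}h_j$ and $Y_s=U_0+\sum_{j<s}h_jP_{K_j}$. The stopping rule is the discrete form of \eqref{eq:stop}:
\begin{equation}\label{eq:rule}
\text{return $K_s$ for the last index $s$ with }\beta f(Y_s)\le1 .
\end{equation}
Let $\kappa$ be the least number with $\diag(P_{K_0},0)\preceq\kappa L$. For $L=\diag(Q,R)$ we have $\kappa\le C(K_0)/(\underline\sigma(Q)\underline\sigma(\Sigma_0))$, where $\underline\sigma$ denotes the least singular value.

\begin{Thm}[Early stopping with arbitrary step sizes]\label{thm:steps}
All iterates of \eqref{eq:step} lie in $\cK$, and $P_{K_s}$ is nonincreasing. Let $\beta<\beta^*$, let $s$ be given by \eqref{eq:rule}, and put $\bar h=\max_{j\le s}h_j$. Then $\tau_s\le\tau_\beta<\tau_s+(\kappa+1)\bar h$. If $s\ge1$, then
\[
C_\beta(K_s)\le\Big(1+\frac{(\kappa+1)\bar h}{\tau_s}\Big)C_\beta^* .
\]
For a constant step size of any magnitude, the factor is $1+(\kappa+1)/s$.
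\end{Thm}

\begin{proof}
We first bound the progress in one step. Suppose $K_j\in\cK$ and put $D_j=h_jE_{K_j}^\tp\Lambda_{j+1}^{-1}E_{K_j}\succeq0$. Set $u=K_{j+1}x$ in \eqref{eq:adv} and use $h_jR_{K_j}\preceq\Lambda_{j+1}$ to get
\[
[L+\cD(P_{K_j})]_{K_{j+1}}\preceq-2D_j+D_j=-D_j .
\]
By \eqref{eq:lyap} and \eqref{eq:tele}, $K_{j+1}\in\cK$ and
\begin{equation}\label{eq:descent}
P_{K_j}-P_{K_{j+1}}\succeq D_j .
\end{equation}
The index in \eqref{eq:rule} exists because $\beta f(Y_0)<1$ and $Y_j\succeq\tau_jP_{K^\circ}$.

Next we derive the discrete form of \eqref{eq:inv}. Completing the square in \eqref{eq:adv} gives
\[
\cS(K_j,\Lambda_j)+h_j\big(L+\cD(P_{K_j})\big)=\cS(K_{j+1},\Lambda_{j+1})-\diag(h_jD_j,0).
\]
Summing over $j<k$ and using \eqref{eq:match}, we obtain
\begin{equation}\label{eq:dinv}
S+\tau_kL+\cD(Y_k)=\cS(K_k,\Lambda_k)-\diag(Z_k,0),\qquad Z_k=\sum_{j<k}h_jD_j\succeq0 .
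\end{equation}

Take $k=s$ and apply \eqref{eq:tele} at $K_s$. Together with \eqref{eq:min} this gives
\[
Y(\tau_s)\preceq U_{K_s}+\tau_sP_{K_s}\preceq Y_s .
\]
Since $\beta f(Y_s)\le1$, we have $\tau_s\le\tau_\beta$. For $s\ge1$, Lemma~\ref{lem:worst} also applies to $K_s$ with $\mu\ge\tau_s$, so
\begin{equation}\label{eq:upper}
C_\beta(K_s)\le\Tr(Y_s\Sigma_0)/\tau_s .
\end{equation}

Now take $k=s+1$ and put $\tau'=\tau_s+(\kappa+1)\bar h$. By \eqref{eq:descent}, $Z_{s+1}\preceq\bar hP_{K_0}$, so $\diag(Z_{s+1},0)\preceq\kappa\bar hL$. Hence \eqref{eq:dinv} implies $S+\tau'L+\cD(Y_{s+1})\succeq0$. Applying \eqref{eq:tele} at the gain $K(\tau')$ gives
\[
Y_s\preceq Y_{s+1}\preceq Y(\tau').
\]
Since $\beta f(Y_{s+1})>1$, it follows that $\tau'>\tau_\beta$. By \eqref{eq:min}, $Y(\tau)/\tau$ is nonincreasing in $\tau$. Therefore
\[
\frac{Y_s}{\tau_s}\preceq\frac{\tau'}{\tau_s}\cdot\frac{Y(\tau')}{\tau'}\preceq\frac{\tau'}{\tau_s}\cdot\frac{Y(\tau_\beta)}{\tau_\beta}.
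\]
Combine this with \eqref{eq:upper} and Theorem~\ref{thm:flow}(ii).
\end{proof}

With the constant step $h=\epsilon\tau_\beta/((1+\epsilon)(\kappa+1))$, the rule returns a $(1+\epsilon)$-optimal gain after at most $(\kappa+1)(1+1/\epsilon)$ steps. One need not know $\tau_\beta$. The factor $1+(\kappa+1)/s$ is available at the end of a run, and one can halve $h$ and repeat if it is too large.

This count is the same for every $\beta<\beta^*$. The iteration bounds of \cite[\S4]{GES} involve the cost and covariance of the noisy system, which diverge as $\beta$ approaches a finite threshold. On the other hand, those bounds are logarithmic in $1/\epsilon$ and hold for every noise structure and every stabilizing initial gain.

\begin{Cor}[Natural policy gradient with one input]\label{cor:npg}
Let $m=1$ and $K_{s+1}=K_s-\eta\nabla C(K_s)\Sigma_{K_s}^{-1}$, where $0<\theta:=2\eta R_{K_0}<1$. Define
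\[
\Lambda_{s+1}=\frac{\Lambda_s}{1-2\eta R_{K_s}},\qquad h_s=2\eta\Lambda_{s+1}.
\]
If $\beta<\beta^*$ and rule \eqref{eq:rule} stops at $s\ge1$, then
\[
C_\beta(K_s)\le\Big(1+(\kappa+1)\Big(\frac1s+\frac\theta{1-\theta}\Big)\Big)C_\beta^* .
\]
\end{Cor}

\begin{proof}
By induction, these definitions satisfy \eqref{eq:step}, and $R_{K_j}\le R_{K_0}$ by \eqref{eq:descent}. The $h_j$ increase, so $\bar h=h_s$ and $h_0\le\tau_s/s$. Also $h_j-h_{j-1}=2\eta R_{K_j}h_j\le\theta h_j$. Summing over $1\le j\le s$ gives $h_s-h_0\le\theta(\tau_s+h_s-h_0)$. Hence $\bar h/\tau_s\le1/s+\theta/(1-\theta)$, and Theorem~\ref{thm:steps} applies.
\end{proof}

\section{Failure of Early Stopping for Other Policy Gradient Methods}\label{sec:fail}

We now consider the three methods of \cite{GES}, with any positive step sizes in the following ranges:
\begin{align*}
&\text{Gradient:}&K_{s+1}&=K_s-2\eta_sE_{K_s}\Sigma_{K_s},&&2\eta_s\|R_{K_s}\|\|\Sigma_{K_s}\|\le1,\\
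&\text{Natural gradient:}&K_{s+1}&=K_s-2\eta_sE_{K_s},&&2\eta_s\|R_{K_s}\|\le1,\\
&\text{Gauss-Newton:}&K_{s+1}&=K_s-2\eta_sR_{K_s}^{-1}E_{K_s},&&2\eta_s\le1 .
\end{align*}
These ranges contain the step sizes of \cite[Theorems~4.1--4.3]{GES}. We use the setting of \eqref{eq:intro}: a stable noise-free training model, $S=\diag(0,I)$, $\cW=\{\Sigma_0\}$ and $K_0=0$. Lemma~\ref{lem:worst} then reads
\begin{equation}\label{eq:ratio}
C_\beta(K)=\frac{C(K)}{1-\beta\Tr(U_K\Sigma_0)},
\end{equation}
with the value $\infty$ if the denominator is not positive. In particular $C_\beta(0)=C(0)$.

In least squares, early stopping is within a constant factor of ridge regression \cite{AKT}. One might expect the same here, perhaps after changing the noise level by a constant factor. The next theorem rules this out.

\begin{Thm}[No stopping time helps]\label{thm:fail}
Let $0<\epsilon<1/2$. For each of the three methods there is a stable system, with $R=I$ and diagonal $Q,\Sigma_0\succ0$, such that for all step sizes in the stated range
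\[
\inf_{s\ge0}C_\epsilon(K_s)\ge(1-\epsilon)\,C(0),
\qquad\text{although}\qquad
C_\epsilon^*\le C_{1/2}^*\le\epsilon\,C(0).
\]
One can take $(n,m)=(2,1)$ for the gradient method. For the other two one can take $(n,m)=(4,2)$ and $Q=\Sigma_0=I$.
\end{Thm}

\begin{proof}
See Appendix~\ref{app:fail}.
\end{proof}

Each example has one useful gain entry, and another that saves little cost for the control effort it uses. The method moves the second entry far enough to lose mean-square stability before the first has had any effect. On the same systems, \eqref{eq:flow} is exactly optimal. Thus Corollary~\ref{cor:single} does not extend to two inputs, and with several inputs it matters that the exploration covariance is learned.

\section{Conclusions}

For the natural gradient flow over Gaussian policies with a matched start, stopping early gives exactly the controller that training with separable multiplicative noise would give. This controller is also minimax optimal over the corresponding unstructured noise class. Up to telescoping terms, no other noise is reproduced exactly for all costs. The correspondence holds approximately for finite steps. It can fail completely when the metric is changed, even among methods that all converge to the same LQR gain. We have assumed exact policy evaluation throughout. The effect of estimation errors on the stopping rule is left open, as is the best approximation that early stopping can achieve for a given nonseparable noise.

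\appendix

\section{Necessity of separable noise}\label{app:rigid}

We prove Theorem~\ref{thm:rigid}. Write $\Phi=\Phi_N$. When the system with noise $\sqrt\beta N$ is stabilizable, let $K_\beta$ and $P_\beta$ be its optimal gain and value matrix. Lemma~\ref{lem:basic} and \eqref{eq:adv}, applied to that system, give
\[
L+\beta\Phi(P_\beta)+\cD(P_\beta)=\cS(K_\beta,R_\beta)
\]
for some $R_\beta\succ0$. By \eqref{eq:lyap}, \eqref{eq:tele} and \eqref{eq:adv} for the training system, it follows that $K_\beta\in\cK$, that $P_{K_\beta}\preceq P_\beta$, and that
\begin{equation}\label{eq:stat}
E_{K_\beta}+\beta E_{K_\beta}^{\Phi(P_\beta)}=0 .
\end{equation}
Also, by Lemmas~\ref{lem:flow} and~\ref{lem:basic}, for $K\in\cK$ and $\tau\in(0,\infty]$,
\begin{equation}\label{eq:onpath}
K=K(\tau)\quad\Longleftrightarrow\quad E_K+\tau^{-1}E_K^S=0 .
\end{equation}

\smallskip\noindent\emph{(c) implies (a).}
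If $M=\cD(X)$, then $P_K^M=-X$ and $E_K^M=0$. So \eqref{eq:stat} becomes \eqref{eq:onpath} with $\tau^{-1}=\beta\Tr(WP_\beta)\ge0$.

\smallskip\noindent\emph{(a) implies (b).}
The gain $K^\circ$ stabilizes the noisy system for all small $\beta$.

\smallskip\noindent\emph{(b) implies (c).}
The argument has three steps.

\emph{Step 1: the matrices $E_K^{\Phi(P)}$ and $E_K^S$ are parallel.}
Fix $K\in\cK\setminus\{K_0\}$. Then $E_K^S\ne0$ by Lemma~\ref{lem:basic}(ii). Let $P=\cT_K^*(Z)$ with $Z\succ0$. The form $-\cD(P)$ is positive definite on the subspace $u=Kx$, which is the kernel of $\cS(K,I)$. Hence
\[
L=-\cD(P)+r\,\cS(K,I)
\]
is positive definite for large $r$. For this weight, $P_K=P$ and $E_K=0$, so $K^\circ=K$.

Let $\beta\to0$. We have $P\preceq P_{K_\beta}\preceq P_\beta$. Moreover $P_\beta$ is at most the value matrix of $K$ on the noisy system, which tends to $P$. So $P_\beta\to P$, and $K_\beta\to K$ by Lemma~\ref{lem:basic}(iii). By (b), \eqref{eq:stat} and \eqref{eq:onpath}, the matrix $E_{K_\beta}^{\Phi(P_\beta)}$ is a multiple of $E_{K_\beta}^S$. In the limit, $E_K^{\Phi(P)}$ is a multiple of $E_K^S$.

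The matrices $P$ just considered span the symmetric matrices. Therefore
\begin{equation}\label{eq:par}
E_K^{\Phi(P)}=c(P,K)\,E_K^S
\end{equation}
for all symmetric $P$ and all $K\in\cK\setminus\{K_0\}$, with $c$ linear in $P$ and smooth in $K$.

\emph{Step 2: the factor is locally constant in $K$.}
Fix $P$. For symmetric $\Sigma$, put $\varphi_\Sigma(K)=\Tr(P_K^{\Phi(P)}\Sigma)$ and $\psi_\Sigma(K)=\Tr(U_K\Sigma)$. By \eqref{eq:par} and Lemma~\ref{lem:basic}(i), $d\varphi_\Sigma=c\,d\psi_\Sigma$. Taking the exterior derivative gives $dc\wedge d\psi_\Sigma=0$. That is, $\nabla_Kc$ and $E_K^S\cT_K(\Sigma)$ are linearly dependent for every $\Sigma$.

As $\Sigma$ varies, $\cT_K(\Sigma)$ ranges over all symmetric matrices. Since $E_K^S$ has a nonzero row, the products $E_K^S\cT_K(\Sigma)$ span a space of dimension at least $n\ge2$. Hence $\nabla_Kc=0$.

Fix an open ball in $\cK\setminus\{K_0\}$, and let $c(P)$ be the value of $c(P,\cdot)$ on it. Put $M=\Phi(P)-c(P)S$. On the ball $E_K^M=0$, so $P_K^M$ equals a constant $X$ by Lemma~\ref{lem:basic}(i). The form $M+\cD(X)$ then vanishes at every $(x,Kx)$ with $K$ in the ball. These vectors contain an open set, so
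\[
\Phi(P)-c(P)S=-\cD(X).
\]

\emph{Step 3: the factor is nonnegative.}
We have $[L+2\cD(P_{K_0})]_{K_0}=-[L]_{K_0}\prec0$. As in Step 1, it follows that $L+2\cD(P_{K_0})\preceq r\,\cS(K_0,\Lambda_0)$ for large $r$. By \eqref{eq:match} and \eqref{eq:tele},
\[
P_K-2P_{K_0}\preceq r\,(U_K-U_0)\qquad\text{for all }K\in\cK .
\]
So $\Tr U_K$ is unbounded on $\cK$, by Lemma~\ref{lem:basic}(iii). For $P\succeq0$ we have $0\preceq P_K^{\Phi(P)}=X+c(P)U_K$ for all $K\in\cK$, which forces $c(P)\ge0$. Thus $c(P)=\Tr(WP)$ for some $W\succeq0$. \qed

\section{Examples on which early stopping fails}\label{app:fail}

We prove Theorem~\ref{thm:fail}. Each example has a parameter $\nu\to\infty$. We verify two properties, uniformly in the step sizes.
\begin{enumerate}[label=(P\arabic*)]
\item Every iterate has $C(K_s)\ge(1-o(1))C(0)$ or $\Tr(U_{K_s}\Sigma_0)\ge\nu/4$.
\item Some stabilizing gain has $C(K)=o(C(0))$ and $\Tr(U_K\Sigma_0)\le1$.
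\end{enumerate}
By \eqref{eq:ratio}, these imply the theorem for large $\nu$. A superscript $+$ denotes the next state.

\subsection{Gradient descent}
Let $\alpha=(1-\nu^{-4})^{1/2}$ and consider
\[
d^+=0,\qquad v^+=\alpha v+\nu^{-5}d+u,\qquad Q=\diag(\nu^{-12},1),\qquad\Sigma_0=\diag(\nu^{12},1).
\]
Write the gain as $u=-\nu^{-5}\phi\,d-\psi v$, and put
\[
p=\frac{1+\psi^2}{1-(\alpha-\psi)^2},\qquad q=\frac{1+\nu^2(1-\phi)^2}{1-(\alpha-\psi)^2}.
\]
Then $R_K=1+p$, $\Sigma_K=\diag(\nu^{12},q)$, and
\[
C(K)=1+\nu^2\phi^2+p\big(1+\nu^2(1-\phi)^2\big),\qquad\Tr(U_K\Sigma_0)=\nu^2\phi^2+q\psi^2 .
\]
In particular $C(0)=(1+o(1))\nu^6$. With $\theta_s=2\eta_s\nu^{12}(1+p_s)$, the update is
\[
\phi_{s+1}=\phi_s+\theta_s\Big(\frac{p_s}{1+p_s}-\phi_s\Big),\qquad
\psi_{s+1}=\psi_s+\frac{\theta_sq_s}{\nu^{12}}\Big(\frac{\alpha p_s}{1+p_s}-\psi_s\Big).
\]
The step size condition makes both updates convex combinations. So $\phi_s\in[0,1]$, $\psi_s\in[0,\alpha]$, $p_s\ge1$ and $q_s\le2\nu^6$.

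Let $\nu\ge16$. Since $p_s/(1+p_s)\ge1/2$, the inequality $\phi_s\ge\nu^{-1/2}$ persists once it holds, and it implies $\Tr(U_{K_s}\Sigma_0)\ge\nu$. If instead $\phi_s<\nu^{-1/2}\le1/4$, then $\phi_{j+1}-\phi_j\ge\theta_j/4$ for all $j<s$. Hence $\sum_{j<s}\theta_j\le1$ and $\psi_s\le2\nu^{-6}$. This gives $p_s\ge(\nu^{-4}+4\nu^{-6})^{-1}$ and $C(K_s)\ge(1-o(1))\nu^6$, which proves (P1).

For (P2), take $\phi=0$ and $\psi=1/(1+\nu^2)$. Then $1-(\alpha-\psi)^2\ge\psi$, so $\Tr(U_K\Sigma_0)\le1$ and $C(K)=O(\nu^4)$.

\subsection{Natural gradient descent}
Let $a=\nu^6$, $b=\nu^2$, $\ell=\nu^7$, and consider
\[
v^+=bu_1,\qquad w^+=a(bu_1-v),\qquad e^+=0,\qquad y^+=\ell(u_2+e).
\]
Here $C(0)=4+a^2+\ell^2$. For gains of the form $u_1=(g/b)v$, $u_2=-\phi e$ with $|g|<1$,
\[
P_K=\diag\big(p(g),\,1,\,1+\phi^2+\ell^2(1-\phi)^2,\,1\big),\qquad
p(g)=\frac{1+g^2/b^2+a^2(1-g)^2}{1-g^2},
\]
and $R_K=\diag(r(g),1+\ell^2)$ with $r(g)=1+b^2p(g)+a^2b^2$. The update preserves this form of gain and reads
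\[
g_{s+1}=g_s+2\eta_sF(g_s),\qquad\phi_{s+1}=\phi_s+2\eta_s\big(\ell^2-(1+\ell^2)\phi_s\big),
\]
where
\[
F(g)=a^2b^2-r(g)g=\frac{a^2b^2(1-g)^2-(1+b^2)g}{1-g^2}.
\]

The function $F$ has a unique zero $g^\circ$ in $(0,1)$ and is positive on $[0,g^\circ)$. By Lemma~\ref{lem:basic}(ii) for the subsystem $(v,w)$, the point $g^\circ$ minimizes $p$. So $a^2b^2/r(g)\le a^2b^2/r(g^\circ)=g^\circ$. The step size condition makes $g_{s+1}$ a convex combination of $g_s$ and $a^2b^2/r(g_s)$. Hence $g_s$ is nondecreasing and lies in $[0,g^\circ]$. Likewise $\phi_s\in[0,1]$, and $\phi_s\le\ell^2t_s$ with $t_s=2\sum_{j<s}\eta_j$.

For $g\ge0$ with $1-g\ge2/a$, we have $(1+b^2)g\le2b^2\le a^2b^2(1-g)^2/2$, so $F(g)\ge a^2b^2(1-g)/4$. Thus, if $1-g_s\ge2/a$, then
\[
\frac2a\le1-g_s\le\exp\Big(-\frac{a^2b^2t_s}4\Big),
\qquad\text{and so}\qquad
\phi_s\le\frac{4\ell^2\log a}{a^2b^2}=\frac{24\log\nu}{\nu^2}.
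\]
In this case $C(K_s)\ge\ell^2(1-\phi_s)^2=(1-o(1))C(0)$. If instead $1-g_s<2/a$, then
\[
\Tr U_{K_s}\ge\frac{g_s^2}{b^2(1-g_s^2)}\ge\frac a{16b^2}=\frac{\nu^2}{16}.
\]
This proves (P1). For (P2), take $g=0$ and $\phi=1$, so that $\Tr U_K=1$ and $C(K)=a^2+5$.

\subsection{Gauss-Newton descent}
Consider
\[
e_1^+=e_2^+=0,\qquad y_1^+=u_1+\nu e_1,\qquad y_2^+=\nu^2(u_2+e_2).
\]
Here $C(0)=4+\nu^2+\nu^4$. For every gain that does not use $y_1$ or $y_2$, the full step $K-R_K^{-1}E_K$ equals $K^\circ$, which is given by
\[
u_1=-\frac\nu2e_1,\qquad u_2=-\frac{\nu^4}{1+\nu^4}e_2 .
\]
So $K_s=\phi_sK^\circ$ with $\phi_s\in[0,1]$. If $\phi_s\le\nu^{-1/2}$, then $C(K_s)\ge\nu^4(1-\phi_s)^2=(1-o(1))C(0)$. Otherwise $\Tr U_{K_s}\ge\nu^2\phi_s^2/4\ge\nu/4$. This proves (P1). For (P2), take $u_1=0$ and $u_2=-e_2$, so that $\Tr U_K=1$ and $C(K)=\nu^2+5$. \qed

\end{document}
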